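# The travelling salesman problem on fixed line segments: a quadratic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The travelling salesman problem with cities on the two coordinate axes is solvable in quadratic time. We study what remains of this bound on an arbitrary fixed family of line segments in the plane.

We construct fourteen disjoint segments on which every algorithm needs $\Omega(n^2)$ distance evaluations, if it knows the norm only through evaluations and is correct for all smooth norms close to the Euclidean one. For unrestricted algorithms and the Euclidean norm, we show that one exponent below 2 for all fixed families would give fixed polynomial savings for detecting arithmetic progressions of every length, and for detecting large cliques in hypergraphs of every uniformity.

For rational coordinates of $O(\log n)$ bits, we match these bounds by an $n^2(\log n)^{O(1)}$ algorithm on the real RAM for every fixed family of segments.

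**Keywords.** Combinatorial optimization; lower bound; fine-grained complexity; Euclidean travelling salesman problem.

## 1 Introduction

The *travelling salesman problem* (TSP) asks for a shortest closed tour through $n$ given cities. It is NP-hard even for points in the Euclidean plane (Papadimitriou [14]), but it becomes tractable if the cities are confined to a few curves. Cutler [7] solved the case of three parallel lines, and Rote [15] solved the case of $k$ parallel lines in $O(n^k)$ time for fixed $k$.

Rubinstein, Thomas & Wormald [16] obtained a polynomial algorithm for every fixed finite family of smooth compact curves with finitely many intersections, none of them tangential. The degree of their polynomial depends on the family. For the x-axis and the y-axis, Çela, Deineko & Woeginger [5] brought the running time down to $O(n^2)$.

This raises two questions. Is quadratic time peculiar to the two axes? And could a general method do even better? We are not aware of an earlier lower bound for a fixed family beyond the cost of sorting.

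**Contribution of this paper.** We answer both questions for families of segments, in the following sense.

- **An unconditional lower bound (Theorem 5.1).** On one fixed family of fourteen disjoint segments, $\Omega(n^2)$ distance evaluations are necessary. The algorithm may be randomized, knows the coordinates, and may compute without limit. It must, however, access the norm by evaluations and be correct for all norms close to the Euclidean norm.
- **A conditional lower bound for unrestricted algorithms (Theorem 5.2).** Suppose that, for one $\varepsilon\in(0,1)$, the Euclidean TSP on every fixed family of disjoint segments is solvable in $O(n^{2-\varepsilon})$ time. Then for every $k$, a $k$-term progression in a subset of $\{0,\dots,N\}$ can be detected in $O(N^{2-\varepsilon})$ time. Also, for every $u$ and all large even $k$, a $k$-clique in a $u$-uniform hypergraph on $v$ vertices can be detected in $O(v^{(1-\varepsilon/4)k})$ time.
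- **A matching algorithm (Theorem 8.1).** On every fixed family of segments, crossings included, $n^2(\log\Delta)^{O(1)}$ time suffices. Here $\Delta$ measures the resolution of the input, and is polynomial in $n$ for rational coordinates of $O(\log n)$ bits. The algorithm works in the model of the first lower bound. If all segments start at one point, it needs only $n(\log\Delta)^{O(1)}$ time.

The second result needs a comment. Progression detection was proposed as a source of hardness by Dudek et al. [8] and applied to geometry by Fischer [9]. Alman et al. [2] and Fischer [10] have since beaten brute force for both progressions and hypercliques. However, the exponent for $k$-term progressions in [2] tends to 2 as $k$ grows, and we know of no saving that is independent of $k$, or of $u$ for hypercliques. We use neither the 3SUM hypothesis, refuted in [3], nor the exponential time hypothesis, whose refutation has been announced (see [12]).

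Sections 3 and 4 construct instances in which the tour behaves like a light ray between an odd number of mirrors. Section 5 derives the lower bounds. Sections 6 and 7 analyze optimal tours on arbitrary families, starting from the observation of [16, 5] that only few tour edges cross a circle around an intersection point. Section 8 gives the algorithm.

## 2 Preliminaries

Throughout, $\mathcal C$ is a fixed finite family of segments, and constants may depend on it. The *nodes* of $\mathcal C$ are the endpoints of its segments, together with those points on its segments where the supporting lines of two non-parallel segments meet. Let $\Delta\ge2$ be such that distinct points among the cities and nodes have distance at least $1/\Delta$. Then $n=O(\Delta)$. Whenever we speak of rational input, $\mathcal C$ is rational too, so that $O(\log n)$ bits give $\Delta=n^{O(1)}$.

A *gap* is a pair of consecutive cities on a segment. We assume that the cities are not all collinear. By the triangle inequality, no closed walk through all cities is shorter than an optimal tour.

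We write $|v|$ for the Euclidean norm. For $0<\delta\le1/100$, a *$\delta$-norm* is a function $\|v\|=|v|\,\varphi(\arg v)$, where $\varphi$ is a $\pi$-periodic $C^2$ function with $|\varphi-1|,|\varphi'|,|\varphi''|\le\delta$. Since $\varphi+\varphi''>0$, this is a strictly convex norm. Its gradient is $v/|v|+O(\delta)$ and its Hessian is $O(1/|v|)$.

The following standard facts hold for every $\delta$-norm. In the Euclidean case the first belongs to the non-crossing property of Flood [11], and the third is the packing property; see [4].

**Lemma 2.1** *No edge of an optimal tour has a city in its interior.*

**Proof.** Subdivide the edges at all cities they contain. In a shortest closed walk through the cities, every passage through a repeated city is straight, as it could otherwise be shortcut.

Let $ucv$ and $u'cv'$ be two passages through $c$. Reversing the walk between them creates the passage $ucu'$, which must also be straight. Hence $u'=v$ and $v'=u$. So $c$ is passed exactly twice, and is joined by double steps to two opposite neighbours. Each of these is either repeated, and then has the same property, or has no other neighbour. Thus the whole walk lies on a line, a contradiction. □

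**Lemma 2.2** *If vectors $u,v$ with $|u|,|v|\ge R$ form an angle $\omega$, then*
$$\|u\|+\|v\|-\|u-v\|\ge 2R\,(1-\sin(\omega/2)-2\delta).$$
*For $\omega\le120^\circ$ this is at least $R/5$.*

**Proof.** Shortening $u$ or $v$ does not increase the left side. For $|u|=|v|=R$ the bound is immediate. □

**Lemma 2.3** *For fixed $c>0$, an optimal tour has $O(1)$ edges of length at least $cR$ with an end in a given disc of radius $R$.*

**Proof.** Otherwise, for a suitable orientation of the tour, there are two such directed edges $pp'$ and $qq'$ with $|pq|\le cR/10$ whose directions differ by at most $1/10$. Put $u=p'-p$ and $v=q'-q$, and assume $|v|\le|u|$. Then $v=\mu u+e$ with $0<\mu\le1$ and $|e|\le|v|/10$. Replacing the two edges by $pq$ and $p'q'$ gives a tour, and changes the length by at most $2\|pq\|+\|e\|-\|v\|<0$. □

## 3 The structure of optimal tours: a ring of mirrors

In Sections 3 and 4 the norm is Euclidean, $m\ge7$ is odd, and indices are taken modulo $m$.

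Let $M_1,\dots,M_m$ be the vertices of a strictly convex polygon of perimeter $P$. Let $d_i$ be the length and $e_i$ the unit direction of the side $M_iM_{i+1}$. Let $t_i$ be the unit vector along $e_{i-1}+e_i$, and let $\nu_i$ be the outward unit normal to $t_i$. Then
$$e_{i-1}=c_it_i+s_i\nu_i,\qquad e_i=c_it_i-s_i\nu_i,\qquad c_i,s_i>0,\quad c_i^2+s_i^2=1 .$$
We choose all these data rational. For this, circumscribe a nearly regular polygon about the unit circle whose side directions, viewed as complex numbers, are squares $\omega_i^2$ of rational unit vectors. Then $t_i=\pm\omega_{i-1}\omega_i$.

For rational numbers $0<\sigma\le r\le\min_i d_i/4$, the family $\mathcal C_m$ consists of the $2m$ segments
$$S_i=\{M_i+xt_i:|x|\le r\}\qquad\text{and}\qquad S_i'=S_i+\sigma\nu_i .$$
We call $S_i$ a *mirror*, and use $x$ as the coordinate on both $S_i$ and $S_i'$. These two segments are the long sides of a thin rectangle.

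Suppose that all corners of the rectangles are cities. A *standard tour* chooses one gap on each mirror $S_i$, with ends $x_i$ and $y_i$ in either order. It arrives at $x_i$, runs the long way around the rectangle to $y_i$, and continues to $x_{i+1}$. Its length is
$$L_0+F(x,y)-\sum_i|y_i-x_i|, \tag{1}$$
where $L_0=P+m(4r+2\sigma)$ and
$$F(x,y)=\sum_i\sqrt{(d_i+c_{i+1}x_{i+1}-c_iy_i)^2+(s_{i+1}x_{i+1}+s_iy_i)^2}\;-\;P .$$

The $i$th square root is at most $3d_i/2$. It therefore exceeds $d_i+c_{i+1}x_{i+1}-c_iy_i$ by at least $(s_{i+1}x_{i+1}+s_iy_i)^2/(3d_i)$. Since $m$ is odd, the linear map $x\mapsto(s_ix_i+s_{i+1}x_{i+1})_i$ is injective. Using $(a+b)^2\ge a^2/2-b^2$, we obtain constants $\lambda,C>0$, depending only on the polygon, with
$$F(x,y)\ge\sum_i\bigl(\lambda x_i^2-c_i(y_i-x_i)-C(y_i-x_i)^2\bigr). \tag{2}$$

**Theorem 3.1** *One can choose $r$ and $\sigma$ so that the segments of $\mathcal C_m$ are pairwise disjoint and the following holds. If all corners are cities and all gaps are sufficiently short, then every optimal tour is standard.*

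**Proof.** We choose first $r$ and then $\sigma$. Terms $o(1)$ tend to zero with the largest gap length. An optimal tour $T$ has length at most $L_0+o(1)$, as a standard tour with gaps at the points $M_i$ shows.

Contracting each rectangle to $M_i$ turns $T$ into a closed walk of length at most $P+O(r)$ through the vertices of the polygon. There are finitely many closed walks through these vertices of length at most $2P$, and all except the perimeter are longer than $P$. So for small $r$, the tour visits the rectangles in cyclic order, each in a single path. Let $x_i$ and $y_i$ be the coordinates of the first and last city of the $i$th path, and let $k_i$ count those of the two that lie on $S_i'$.

Call an edge between $S_i$ and $S_i'$ a *rung*, and let $Z_i$ be the total length of the rungs in the $i$th path. Rungs have length at least $\sigma$, so their number is bounded. By Lemma 2.1 the other edges of the path are gaps. Only boundedly many gaps are unused, so the used ones have total length $4r-o(1)$.

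Project the path onto $S_i$. A generic point between $x_i$ and $y_i$ is covered an odd number of times. Outside a set of measure $o(1)$, it is covered exactly twice by gaps. Hence

(∗) the projections of the rungs cover the interval between $x_i$ and $y_i$, up to measure $o(1)$.

The edge from rectangle $i$ to rectangle $i+1$ is at least as long as its projection onto $e_i$. Adding up and comparing with $L_0+o(1)$ gives
$$\sum_i\bigl(Z_i-c_i|x_i-y_i|+k_is_i\sigma\bigr)\le2m\sigma+o(1). \tag{3}$$
By (∗) and $c_i<1$, both $Z_i$ and $|x_i-y_i|$ are $O(\sigma)$. The edges between rectangles have total length at least $P+F(x,y)-2m\sigma$. So $F(x,y)\le4m\sigma+o(1)$, and (2) yields $x_i=O(\sqrt\sigma)$. We choose $\sigma$ so small that $|x_i|$, $|y_i|$ and $Z_i$ are all below $r/3$.

Every corner is now an inner vertex of its path, and thus lies on a rung. Select one such rung at each end of the rectangle. The two selected rungs are distinct, and their projections miss $[-r/3,r/3]$.

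If there is no further rung, then $|x_i-y_i|=o(1)$ by (∗). Otherwise the further rungs have total extent at least $\sigma$ along $\nu_i$ and at least $|x_i-y_i|-o(1)$ along $t_i$. Their total length is then at least $s_i\sigma+c_i|x_i-y_i|-o(1)$.

Thus the $i$th term in (3) is always at least $2\sigma-o(1)$. It is at least $(2+s_i)\sigma-o(1)$ if there is a third rung or if $k_i>0$, so neither happens. The two rungs cover all four corners, and must be the short sides of the rectangle. The path therefore consists of the rectangle minus one gap of $S_i$. □

## 4 The structure of optimal tours: a plane of near-ties

A *pattern* is a list $\ell_1,\dots,\ell_m$ of pairwise non-proportional linear forms in $z=(z_1,z_2)$, with non-negative integer coefficients, that contains $z_1$ and $z_2$. We sort the forms by the angle of their coefficient vectors, so that $\ell_1=z_1$ and $\ell_m=z_2$. An *occurrence* of the pattern in sets $A_1,\dots,A_m\subseteq\{0,\dots,N\}$ is a point $z\in\mathbb Z^2$ with $\ell_i(z)\in A_i$ for all $i$.

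**Theorem 4.1** *Fix a pattern with an odd number $m\ge7$ of forms, and let $N$ be large. From $A_1,\dots,A_m$ one can compute, in $N(\log N)^{O(1)}$ time, a rational number $L$ and $\Theta(N)$ cities on $\mathcal C_m$ with rational coordinates of $O(\log N)$ bits, such that:*

*(a) every tour has length at least $L-O(N^{-7})$;*

*(b) every occurrence $z$ yields a tour $T_z$ of length $L+O(N^{-7})$;*

*(c) if there is no occurrence, every tour has length at least $L+\Omega(N^{-4})$.*

The rest of this section proves the theorem. By (1), a wide gap rewards the tour that uses it. We tune the widths so that the tour length becomes almost constant on a two-dimensional plane of choices.

The first lemma handles the terms of second order. It rests on the classical correspondence between odd polygons in the projective line and antiperiodic three-term recurrences; see [13].

**Lemma 4.2** *For all positive rationals $b_1,\dots,b_m$ there are rationals $\alpha_i$ and non-zero rationals $\xi_i$ such that*
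$$Q(x)=\sum_i\alpha_ix_i^2+2\sum_ib_ix_ix_{i+1}$$
*is positive semidefinite with kernel $V=\{(\xi_i\ell_i(z))_i:z\in\mathbb R^2\}$.*

**Proof.** Let $v_i$ be the coefficient vector of $\ell_i$ multiplied by a number $\mu_i>0$. Put $v_0=-v_m$ and $v_{m+1}=-v_1$. All determinants $\det(v_i,v_{i+1})$ are positive.

We make $b_i\det(v_i,v_{i+1})$ equal to one constant $D$ for all $i$. With $\mu_1=1$, the equations for $i<m$ determine $\mu_2,\dots,\mu_m$, and those with odd index do not depend on $D$. The equation for $i=m$ then determines $D$. All these numbers are rational.

Now $b_{i-1}v_{i-1}+b_iv_{i+1}$ is parallel to $v_i$, and we write it as $\alpha_iv_i$. Put $\xi_i=(-1)^i\mu_i$. Since $m$ is odd, every $x\in V$ satisfies $b_{i-1}x_{i-1}+\alpha_ix_i+b_ix_{i+1}=0$ cyclically. So $V$ lies in the kernel of $Q$.

Modulo $V$ we may assume $x_1=x_m=0$. The numbers $f_i=\det(v_i,v_m)$ satisfy the same recurrence as the $v_i$. They vanish for $i=0$ and $i=m$, and are positive in between. Substituting $x_i=(-1)^if_i\zeta_i$ for $1\le i<m$ gives
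$$Q(x)=\sum_{i=1}^{m-2}b_if_if_{i+1}(\zeta_i-\zeta_{i+1})^2 .$$
As $\zeta_1=0$, this is positive unless $x=0$. □

We apply the lemma with $b_i=s_is_{i+1}/(2d_i)$, and turn to the terms of higher order. In a power series in $x_1,\dots,x_m$ and a further variable $g$, give each $x_i$ *weight* 1 and give $g$ weight 2.

**Lemma 4.3** *There are rational polynomials*
$$\gamma_i(x_i,g)=\frac{g}{1+c_i}+\alpha_i'x_i^2+(\text{terms of weight at least }3)$$
*such that, near the origin,*
$$F(x,x+\gamma)-\sum_i\gamma_i=-mg+Q(x)+E(x,g).$$
*Here $E$ is analytic and has only terms of weight at least 3, and its restriction to $x\in V$ has only terms of weight at least 7.*

**Proof.** The function $F(x,y)-\sum_i(y_i-x_i)$ has a rational Taylor series that begins with
$$-\sum_i(1+c_i)(y_i-x_i)+\sum_i\frac{(s_iy_i+s_{i+1}x_{i+1})^2}{2d_i}.$$
Substitute $y=x+\gamma$. The mixed terms of weight 2 agree with those of $Q$, and we choose the $\alpha_i'$ so that the square terms agree too.

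Now treat $w=3,4,5,6$ in turn. Adding a monomial of weight $w$ to $\gamma_i$ changes $E$ by $-(1+c_i)$ times this monomial, plus terms of higher weight. On $V$, the part of $E$ of weight $w$ is a sum of terms $g^jH_j(z)$, where $H_j$ is a binary form of degree $w-2j\le6$. By Vandermonde's determinant and $m\ge7$, the form $H_j$ is a rational combination of the powers $\ell_i^{\,w-2j}$. So we can cancel it by adding multiples of $g^jx_i^{w-2j}$ to the $\gamma_i$. □

**Proof of Theorem 4.1.** Let $\tau>0$ be a small rational constant, and let $N$ be large in terms of $\tau$. Put
$$h=\tau^2/N^2,\qquad g=\tau h,\qquad L=L_0-mg .$$
In estimates that mention $\tau$, $g$ or $h$, the implied constants do not depend on $\tau$.

*The cities.* Place $N+1$ equally spaced cities on each $S_i'$, including its ends. On $S_i$ place cities, including the ends, so that every gap has length at most $1/N$, and at most $g/8+\lambda x^2/3$ for each of its points $x$.

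For fixed $\tau$, this takes $O(N)$ cities. Indeed, an even subdivision of $[0,1/N]$ needs $O(N/\tau^3)$ of them, and an even subdivision of $[2^j/N,2^{j+1}/N]$ needs $O(2^j+N/2^j)$. The negative side is symmetric.

For each $a\in A_i$, put $x=h\xi_ia$, add cities at $x$ and $x+\gamma_i(x,g)$ on $S_i$, and delete the cities between them. We call these gaps *wide* and all other gaps of $S_i$ *narrow*. Since $x=O(\tau^2/N)$, we have $x^2=O(\tau g)$, and so
$$\gamma_i(x,g)=g/(1+c_i)+O(\tau g).$$
For small $\tau$ the wide gaps are therefore disjoint. The narrow gaps still satisfy the length bounds above. All coordinates are rationals of $O(\log N)$ bits.

*The choice of gaps.* By Theorem 3.1 it suffices to consider standard tours. Put $g_i=y_i-x_i$. By (1) and (2), such a tour has length at least
$$L_0+\sum_i\bigl(\lambda x_i^2-|g_i|-c_ig_i-Cg_i^2\bigr).$$
The $i$th term of this sum is at least

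- $-g-O(\tau g)$, for a wide gap with $g_i>0$;
- $-\frac{1-c_i}{1+c_i}\,g-O(\tau g)$, for a wide gap with $g_i<0$;
- $\lambda x_i^2-3|g_i|\ge-3g/8$, for a narrow gap.

So for small $\tau$ the length is at least $L+\Omega(g)$, unless all $m$ gaps are of the first kind. In that case $x_i=h\xi_ia_i$ with $a_i\in A_i$, and the length is exactly $L+Q(x)+E(x,g)$.

*Tours on the plane.* We have $x\in V$ if and only if $a_i=\ell_i(z)$ for all $i$, where $z=(a_1,a_m)$. These choices correspond to the occurrences, and define the tours $T_z$. Since $|x|$ and $\sqrt g$ are $O(1/N)$, Lemma 4.3 shows that $T_z$ has length $L+O(N^{-7})$.

*Tours off the plane.* Otherwise some $a_i-\ell_i(a_1,a_m)$ is a non-zero integer, so $x$ has distance $d=\Omega(h)$ from $V$. Then $Q(x)=\Omega(d^2)$. Between $x$ and its projection onto $V$, the gradient of $E$ with respect to $x$ is $O(|x|^2+g)=O(\tau h)$. Hence the length is at least
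$$L+\Omega(d^2)-O(\tau hd)-O(N^{-7}),$$
which is $L+\Omega(h^2)$ for small $\tau$. This proves (a), (b) and (c). □

## 5 The lower bounds

**Theorem 5.1** *Fix $0<\delta\le1/100$. Consider an algorithm that receives the coordinates of $n$ cities on the fourteen segments of $\mathcal C_7$, and may evaluate an unknown $\delta$-norm at vectors of its choice. Suppose that, for every such input, it returns an optimal tour with probability at least $2/3$. Then it makes $\Omega(n^2)$ evaluations in the worst case. This happens even when the norm is in fact Euclidean and the coordinates are rationals of $O(\log n)$ bits.*

**Proof.** Apply Theorem 4.1 to the forms $z_1+jz_2$ $(0\le j\le5)$ and $z_2$, with all $A_i=\{0,\dots,N\}$. Every integer point $z\in[0,N/6]^2$ is an occurrence. We first show that the edges from $S_7$ to $S_1$ in the tours $T_z$ have $\Omega(N^2)$ directions that are pairwise $\Omega(N^{-3})$ apart.

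Put $x=h\xi_7z_2$, $x'=h\xi_1z_1$ and $w=s_7x+s_1x'$. The slope of this edge relative to the side $M_7M_1$ is
$$\Phi=\frac{w+s_7\gamma_7(x,g)}{d_7+c_1x'-c_7(x+\gamma_7(x,g))}=\frac{w}{d_7}+O(\tau h).$$
The numbers $w/h$ are rationals with a fixed denominator. So if $\tau$ was chosen small enough, different values of $w$ give slopes that are $\Omega(h)$ apart.

With $\tau$ now fixed, move $(x,x')$ in the direction $(s_1,-s_7)$, which keeps $w$ constant. The derivative of $\Phi$ in this direction is
$$\frac{2\alpha_7's_1s_7}{d_7}\,x+\frac{c_1s_7+c_7s_1}{d_7^2}\,w+O(N^{-2}).$$
The forms $x$ and $w$ are independent, and the coefficient of $w$ is positive. So the main term is $h$ times a fixed non-zero linear form in $z$.

Choose a closed square $B\subseteq[0,1/6]^2$ on which this form does not vanish, and restrict $z$ to $NB$. There the derivative has constant sign and absolute value $\Omega(1/N)$. Distinct integer points $z$ give points $(x,x')$ at distance $\Omega(N^{-2})$. So points with equal $w$ give slopes that are $\Omega(N^{-3})$ apart.

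We thus have $M=\Omega(N^2)$ directions $\theta_z$ that are the centres of pairwise disjoint *windows* of width $\omega=\Theta(N^{-3})$, modulo $\pi$. Fix a smooth function $\psi\ge0$ supported in $(-1/2,1/2)$, with $\psi(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le1$. The $\pi$-periodic extension of
$$\varphi_z(\theta)=1-\delta\omega^2\,\psi\bigl((\theta-\theta_z)/\omega\bigr)$$
defines a $\delta$-norm.

In this norm $T_z$ has length at most $L-\Omega(N^{-6})$. A tour with no edge direction in the window of $z$ keeps its Euclidean length, which is at least $L-O(N^{-7})$. So every optimal tour for $\varphi_z$ has an edge in this window.

Suppose that the algorithm makes at most $q$ evaluations under the Euclidean norm, and fix its random choices. The evaluated vectors and the edges of the output meet at most $q+n$ windows. For every other $z$, the run under $\varphi_z$ is identical and its output is not optimal. Averaging over $z$ and the random choices gives $(q+n)/M\ge2/3$. Hence $q=\Omega(n^2)$. □

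The next theorem places no restriction on how the algorithm uses the norm. The machine is a word RAM.

**Theorem 5.2** *Let $0<\varepsilon<1$. Suppose that for every odd $m\ge7$, the optimal Euclidean tour length of $n$ cities on $\mathcal C_m$, with rational coordinates of $O(\log n)$ bits, can be computed within additive error $n^{-5}$ in $O(n^{2-\varepsilon})$ time. Then:*

*(a) for every $k\ge3$, a non-trivial $k$-term arithmetic progression in a set $A\subseteq\{0,\dots,N\}$ can be detected in $O(N^{2-\varepsilon})$ time;*

*(b) for every $u\ge2$ and every even $k\ge16u/\varepsilon$, a $k$-clique in a $u$-uniform hypergraph on $v$ vertices can be detected in $O(v^{(1-\varepsilon/4)k})$ time.*

**Proof.** By Theorem 4.1, an occurrence of any fixed pattern with an odd number $m\ge7$ of forms can be detected in $O(N^{2-\varepsilon})$ time.

(a) Take an odd $m\ge\max(7,k+1)$ and work in the range $\{0,\dots,mN\}$. Use the forms $z_1+jz_2$ for $0\le j\le m-2$. Give them the set $A$ if $j<k$, and the full range otherwise. Give the last form $z_2$ the set $\{1,\dots,N\}$. The occurrences are exactly the progressions in $A$.

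(b) We use Chinese remaindering, a familiar device in fine-grained reductions; see for instance [6]. Put $t=k/2$, so that $t+u\le(1+\varepsilon/8)t$. Choose a constant $b$ so large that there are primes $p_1<\dots<p_k$ between $2^b$ and $2^{b+1}$, and that
$$(b+1)(t+u)+1\le(1+\varepsilon/4)\,bt .$$
Name the vertices by strings of $D=\lceil(\log_2v)/b\rceil$ digits in base $2^b$. Put
$$B=2^{(b+1)(t+u)+1},\qquad N=B^D-1=O\bigl(v^{(1+\varepsilon/4)t}\bigr).$$

The set for the form $z_1$ consists of the numbers whose $D$ digits in base $B$ are all below $p_1\cdots p_t$. The set for $z_2$ is defined likewise with $p_{t+1}\cdots p_k$. Such a pair $z$ encodes $k$ strings: the $j$th string consists of the digits of $z_1$ (if $j\le t$) or of $z_2$ (if $j>t$), reduced modulo $p_j$. Every $k$-tuple of vertices is encoded by some $z$.

For each $u$-element set $I\subseteq\{1,\dots,k\}$, take the form
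$$\ell_I(z)=\Bigl(\prod_{j\in I,\ j>t}p_j\Bigr)z_1+\Bigl(\prod_{j\in I,\ j\le t}p_j\Bigr)z_2 .$$
These forms are pairwise non-proportional, and evaluating them causes no carries in base $B$. For $j\in I$, the coefficient of the variable that holds the $j$th string is invertible modulo $p_j$, and the other coefficient vanishes modulo $p_j$. So the value $\ell_I(z)$ determines the strings with indices in $I$.

Let the set for $\ell_I$ consist of the values whose $u$ decoded strings name the vertices of a hyperedge. If the number of forms is even, add $z_1+z_2$ with the full range.

All sets can be listed in $N(\log N)^{O(1)}$ time, and an occurrence exists exactly if a $k$-clique does. Finally, $N^{2-\varepsilon}=O(v^{(1-\varepsilon/4)k})$. □

## 6 The structure of optimal tours: short wires

From now on $\mathcal C$ is an arbitrary fixed family, scaled to diameter at most 1, and $T$ is an optimal tour for a $\delta$-norm. We call $\mathcal C$ a *star* if its segments start at a common point and have different directions.

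Removing the nodes leaves finitely many open segments, the *pieces*. We orient each piece from "left" to "right", and a gap now means a pair of consecutive cities on a piece. A gap that is not an edge of $T$ is a *break*. An edge of $T$ whose ends are not on a common piece is a *link*. By Lemma 2.1, every edge of $T$ is a gap or a link.

Let $\rho(p)$ be the distance from $p$ to the nearest node. Let $\theta_0>0$ be a lower bound on the angles between pieces with a common endpoint. There is a constant $\beta\in(0,1]$ such that
$$|pq|\ge\beta\rho(p) \tag{4}$$
whenever $p$ lies on a piece and $q$ is a point of $\mathcal C$ off that piece.

The *level* of $p$ is the integer $j$ with $2^{-j-1}<\rho(p)\le2^{-j}$. Nodes get level $\lfloor\log_2\Delta\rfloor+1$. By (4) and Lemma 2.3 there is a constant $K$, independent of $\delta$, such that

(∗∗) for each $j$, at most $K$ links have one end of level at most $j$ and the other end of level at least $j$.

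Fix $0<\kappa<\beta/(50K+90)$. On each piece, cut the points of level $j$ into $O(1)$ intervals of length at most $\kappa2^{-j}$, called *cells*.

Let $\eta>0$ be a small constant. A gap $pq$, with $p$ on the left, is *ordinary* if $p$ and $q$ lie in one cell, and on each side of $p$ the piece contains a city $z$ with
$$|pq|/\eta\le|pz|\le\eta\rho(p). \tag{5}$$
All other gaps are *special*. The special gaps split the cities of each piece into *blocks*, each contained in a cell. A city at a node forms a block by itself.

Every block has two *outer ports*, at its first and its last city. Every ordinary break has a left and a right *port*, at its two cities. The edges of $T$ other than ordinary gaps form a perfect matching on all these ports. Here a special gap in $T$ is assigned to the two outer ports that face each other, so the ports of breaks receive links.

Joining the two ports of every ordinary break turns the matching into disjoint paths and cycles. We call these the *wires* of $T$.

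**Theorem 6.1** *If $\eta$ and $\delta$ are sufficiently small constants, then there are $O(\log^2\Delta)$ blocks, and every wire has $O(1)$ edges. If $\mathcal C$ is a star, then no wire is a cycle.*

The proof uses two lemmas.

**Lemma 6.2** *There are $O(\log^2\Delta)$ special gaps.*

**Proof.** Consider the special gaps $pq$ with $p$ of a given level, and put $g=|pq|$ and $\rho=\rho(p)$. Only $O(1)$ of them leave a cell or have $g\ge\eta^2\rho/2$.

For each of the others, on one side of $p$ the points that satisfy (5) form an interval of the piece that has length at least $\eta\rho/2$ and contains no city. Let $z^*$ be the last city before this interval, as seen from $p$; possibly $z^*=p$. It lies within $\eta\rho$ of $p$ and borders an empty stretch of length at least $\eta\rho/2$. So the level admits only $O(1)$ such cities $z^*$.

The nearer end of the gap is at distance less than $g/\eta$ from $z^*$. Hence the farther end is at least $1+\eta$ times as far from $z^*$ as the nearer one. Non-zero distances lie in $[1/\Delta,1]$, so each $z^*$ serves $O(\log\Delta)$ gaps. There are $O(\log\Delta)$ levels. □

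The next lemma is an approximate law of reflection.

**Lemma 6.3** *Let $pq$ be an ordinary break with links $ap$ and $qb$, and let $t$ be the unit direction of its piece. For small $\eta$ and $\delta$, the angles that $p-a$ and $b-q$ form with $t$ differ by less than $\theta_0/2$.*

**Proof.** Put $g=|pq|$ and $\rho=\rho(p)$, so that $g\le\eta^2\rho$. By (4), the directions of $b-q$ and $b-p$ differ by $O(\eta^2)$. We may therefore work with $b-p$.

Let $f(s)=\|p+st-a\|+\|b-p-st\|$. By (4), we have $f''(s)=O(1/\rho)$ for $|s|\le\eta\rho$. Choose a city $z=p+st$ that satisfies (5), on the side where $f'(0)s\le0$. Let $G$ arise from $T$ by deleting $ap$ and $qb$ and adding $pq$. All degrees in $G+az+zb$ are even.

Suppose first that this multigraph is connected. Then it is at least as long as $T$, which gives $f(s)\ge f(0)-3g$. Taylor's formula yields
$$|f'(0)|\le 3g/|s|+O(|s|/\rho)=O(\eta).$$
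Up to $O(\delta)$, the number $f'(0)$ is the difference between the cosines of the two angles. The claim follows.

Otherwise $G$ consists of a cycle through $p$ and $q$, and a path from $a$ to $b$ through $z$. Adding $ab$ and two copies of $pz$ makes $G$ connected with even degrees. Hence $\|ap\|+\|pb\|-\|ab\|=O(\eta\rho)$. By (4) and Lemma 2.2, the angle $apb$ tends to $\pi$ as $\eta,\delta\to0$. So $p-a$ and $b-p$ have almost the same direction. □

**Proof of Theorem 6.1.** Lemma 6.2 bounds the number of blocks.

A wire with more than one edge consists of links. Choose $r_0>0$ so that the discs of radius $2r_0$ about the nodes are disjoint, and each meets only pieces that end at its centre. Call a link *local* if both its ends lie within $r_0$ of a node $O$ and differ from $O$. By (4), any other link has an end at a node or has length at least $\beta r_0/2$. So by Lemma 2.3 there are $O(1)$ other links.

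It remains to bound a run of consecutive local links on a wire. They all belong to the same node $O$. We imitate the classical argument for a billiard in a wedge.

Travel along the run, and observe the angle in $[0,\pi]$ between the direction of travel and the direction away from $O$. Along a link $pq$ this angle decreases by the angle $pOq$, which is at least $\theta_0$. At a break it changes by less than $\theta_0/2$, by Lemma 6.3. So the run has at most $2\pi/\theta_0+1$ links.

In a star, this argument applies to every link between two ordinary breaks, with $O$ the centre. The angle keeps decreasing, so no wire can close up. □

## 7 The structure of optimal tours: movable breaks

Breaks of different wires may lie in the same block, and their order could affect whether the edges form a single cycle. This would prevent us from optimizing the wires separately. For an optimal tour, however, the order does not matter.

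**Theorem 7.1** *Move the ordinary breaks of $T$ to arbitrary distinct gaps of their own blocks, with every link staying attached to its port. Then the result is again a tour.*

**Proof.** All degrees remain 2, and connectivity depends only on the order of the breaks within each block. So it suffices to permute the breaks among their present positions. We do this by exchanges of neighbouring breaks, treating the blocks in order of decreasing level.

Suppose that we have reached a tour $T'$ and want to exchange two neighbouring breaks in a block of level $j$. So far, only link ends of levels $i\ge j$ have moved, each by at most $\kappa2^{-i}$. By (∗∗), the tour $T'$ is longer than $T$ by at most $5K\kappa2^{-j}$.

Let $X$ consist of the cities from the left city of the first break to the right city of the second. Six edges of $T'$ leave $X$. Number them $0,\dots,5$ from left to right, so that $1,2$ are the links of the first break and $3,4$ are those of the second. Inside $X$ they are connected in the pairs $01,23,45$. The three paths of $T'$ outside $X$ define another pairing $\mu$. Fix a city $z\in X$.

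We claim that two of the links $1,2,3,4$ are paired by $\mu$ whenever their far ends subtend an angle of at most $120^\circ$ at $z$. Suppose they are not. Redirect all six edges to $z$. This gives three closed walks through $z$, and the two links lie on different ones. Concatenate the walks so that the two links are consecutive, and shortcut them. At another visit of $z$, insert a round trip through $X$.

The redirection and the round trip cost at most $9\kappa2^{-j}$. The shortcut saves at least $\beta2^{-j}/10$, by (4) and Lemma 2.2. By the choice of $\kappa$, the resulting walk is shorter than $T$. This proves the claim.

Among any three directions, two form an angle of at most $120^\circ$. So every three of the four links contain a pair of $\mu$, and hence $\mu$ pairs the four links among themselves. It does not contain $23$, because $T'$ is a single cycle. Thus $\mu$ is $\{05,12,34\}$ or $\{05,13,24\}$.

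After the exchange, the pairs inside $X$ are $03,41,25$. They form a single cycle with either choice of $\mu$. □

## 8 The algorithm

**Theorem 8.1** *For every fixed family $\mathcal C$ of segments there are constants $c$ and $\delta>0$ with the following property. For every $\delta$-norm, and in particular for the Euclidean norm, the TSP on $\mathcal C$ can be solved in $O(n^2\log^c\Delta)$ time on a real RAM with unit-cost norm evaluations. If $\mathcal C$ is a star, $O(n\log^c\Delta)$ time suffices.*

**Proof.** We say *few* for $(\log\Delta)^{O(1)}$. After sorting, the special gaps and the blocks are found by binary search in $O(n\log n)$ time.

*Classes.* Number the gaps of each block in binary. A *class* is a non-empty set of gaps of one block that is obtained by prescribing at most $K^2$ bits. There are few classes. By (∗∗), a block contains at most $K$ breaks of $T$. Choosing one distinguishing bit position for each pair of them, we see that they lie in pairwise disjoint classes.

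*An order of the blocks.* Sort the blocks by level, then by cell, and then from left to right. Every initial part of this order is left by at most $K$ links, by (∗∗). It is left by $O(1)$ gaps, since it meets each piece in $O(1)$ intervals of cities.

Say that a wire *spans* a block if the block lies between the first and the last block containing ports of the wire, inclusively. A block has at most $2K+2$ ports. So every block is spanned by $O(1)$ wires of $T$.

*Schemes.* A *scheme* consists of pairwise disjoint classes, each with a left and a right port, and a perfect matching on these ports and all outer ports. Its wires are defined as before. We require two properties.

1. The number of edges of each wire, and the number of wires spanning each block, obey the constant bounds that hold for $T$.
2. For every way of ordering the classes inside the blocks, the matching and the connections between facing ports inside the blocks form a single cycle.

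A *realization* of a scheme chooses one gap of every class as a break. By property 2 it is a tour. By Theorems 6.1 and 7.1, the tour $T$ is a realization of some scheme.

The length of a realization is the total length of all ordinary gaps, plus one term for each wire. That term is the length of the edges of the wire minus the length of its chosen gaps. Since the classes are disjoint, the wires can be optimized independently.

*The cost of a wire.* A wire is described by $O(1)$ classes and ports, so there are few possible wires. The minimum cost of a path wire is found by $O(1)$ min-plus products of a vector with a distance matrix. The rows and the columns of each matrix are sorted lists of cities, each list lying on one piece.

Such a matrix is Monge, possibly after reversing one list. For equal or collinear pieces this is clear. Otherwise neither piece meets the line of the other. Two points of one piece and two of the other then form a convex quadrilateral, whose diagonals together are at least as long as two opposite sides. So the algorithm of Aggarwal et al. [1], which finds all row minima of a Monge matrix in time linear in the number of rows and columns, computes each product in $O(n)$ time.

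For a cyclic wire, we try all gaps of one class and solve the remaining path. This takes $O(n^2)$ time. For a star, cyclic wires are not needed.

*The best scheme.* We sweep over the blocks by dynamic programming. The state at a cut between two blocks consists of

- the list of wires with ports on both sides of the cut;
- the set of all pairings of the matching edges across the cut that the part before the cut induces, over all orderings of the classes in that part.

Only $O(1)$ wires and edges cross a cut, so there are few states.

To pass a block, choose the $O(1)$ wires that start in it, and add their costs. Check property 1, check that the classes used in the block are pairwise disjoint, and check that every port of the block is used exactly once. Then combine every stored pairing with every ordering of these classes. Reject the transition if some combination closes a cycle before the last block, or fails to give a single cycle at the last block.

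There are few transitions, and the accepted sequences of transitions correspond exactly to the schemes. A cheapest sequence yields an optimal tour. □

For the Euclidean norm and rational coordinates of $O(\log n)$ bits, the wire computations only compare sums of $O(1)$ square roots. Each such comparison can be done exactly in $(\log n)^{O(1)}$ time. Rounding the wire costs in the final sweep then gives the optimal length within $n^{-5}$, in $n^2(\log n)^{O(1)}$ time on a word RAM. Thus Theorem 8.1 matches Theorem 5.1 up to logarithmic factors, and it reaches exponent 2 for the task of Theorem 5.2.

## 9 Concluding remarks

For inputs of polynomial resolution, the exponent 2 of the x-and-y-axes algorithm extends to every fixed family of segments. In the evaluation model it cannot be lowered. For unrestricted Euclidean algorithms, our bound is conditional and concerns the supremum of the exponents over all families.

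Three questions remain. Does each single family admit a subquadratic Euclidean algorithm? Can the dependence on $\Delta$ be removed from Theorem 8.1? And what is the smallest number of segments that forces quadratically many evaluations?
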